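\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}

\title{On efficient estimation of volatility in McKean--Vlasov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $N$ independent copies of a McKean--Vlasov diffusion on a time grid of mesh $\Delta_n$. The squared volatility is a linear combination of known functions of the state and its law, while the drift and the initial law are unknown. How accurately can the coefficients of this combination be estimated? In the regime $N\Delta_n\to\infty$, $N\Delta_n^2\to0$ we identify the semiparametric information, prove local asymptotic normality along least favourable submodels, and construct an estimator which attains the resulting bound, constant included. The optimal rate need not be the plug-in rate $\sqrt N$ or the usual volatility rate $\sqrt{N/\Delta_n}$. When the squared volatility is affine in a smoothed rank and the initial density is log-Lipschitz, it is their geometric mean $N^{1/2}\Delta_n^{-1/4}$. Every rate $N^{1/2}\Delta_n^{-s}$ with $0<s<1/2$ is optimal in some model of rank or convolution type.\\

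\noindent\textit{Keywords:} High-frequency data, local asymptotic normality, McKean--Vlasov diffusions, rank-based models, semiparametric efficiency, volatility estimation.\\

\noindent\textit{AMS subject classifications:} 62M05, 62G20, 62F12, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

A McKean--Vlasov equation describes a typical member of a large population whose dynamics respond to the distribution of that population \cite{Szn}. In several models this response acts on the size of the fluctuations. In rank-based descriptions of equity markets the variance of a stock depends on its position in the capital distribution \cite{BFK,JR}. In other models the volatility is obtained by convolving the distribution with an interaction kernel \cite{APP}.

Two rates of convergence are known for parameters of the volatility. For a fully observed system of $N$ interacting particles, Amorino, Heidari, Pilipauskait\.e and Podolskij \cite{AHPP} obtain $\sqrt{N/\Delta_n}$. The same rate appears in the local asymptotic normality (LAN) theorem of Heidari and Podolskij \cite{HPlan}, which concerns independent particles with a parametric drift and a volatility that does not depend on the law. The second rate comes from their goodness-of-fit paper \cite{HP}, which is our starting point. There the particles are independent and the volatility depends on their unobserved law. Substituting the empirical measure for this law leads to the rate $\sqrt N$. Related results include LAN for drift parameters \cite{DH} and nonparametric upper bounds for an interaction kernel in the volatility \cite{APP}. These works do not say how much of the gap between the two rates is unavoidable.

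This paper answers that question. Consider independent particles
\begin{equation}\label{model}
dX^i_t=b(t,X_t^i)\,dt+a(X^i_t,\mu_t)\,dW^i_t,\qquad i=1,\dots,N,\quad t\in[0,T],
\end{equation}
where $\mu_t$ is the law of $X_t^i$ and the Brownian motions $W^i$ are independent of the initial values. The volatility is positive and satisfies the null hypothesis of \cite{HP},
\begin{equation}\label{span}
a^2(x,\mu)=\sum_{k=1}^d\lambda_k\,a_k^2(x,\mu),
\end{equation}
for known functions $a_k^2$. The data are
\[
(X^i_{t_j})^{i=1,\dots,N}_{j=0,\dots,n},\qquad t_j=j\Delta_n,\quad \Delta_n=T/n,
\]
with $T$ fixed. We wish to estimate $\lambda\in\R^d$, treating $b$ and $\mu_0$ as nuisance parameters.

We show that the information about $\lambda$ carried by one particle is
\[
I_n=\big\langle A,\,(\mathcal C+2\Delta_na^4)^{-1}A^\top\big\rangle_{L^2(\mu_t(dx)dt)} .
\]
Here $A$ is the vector of the functions $a_k^2(x,\mu_t)$, and $\mathcal C$ is the covariance operator of the random field $(t,x)\mapsto\partial_\mu a^2(x,X_t,\mu_t)$. We construct an estimator with asymptotic covariance $(NI_n)^{-1}$, together with confidence intervals that require no knowledge of the rate, and we prove the matching lower bound.

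The matrix $I_n$ can grow like a fractional power of $n$. Suppose, for instance, that $a^2$ equals $\lambda_1$ plus $\lambda_2$ times a smoothed rank of the particle. A small increase of $\lambda_1$ can be hidden from most particles by moving a little mass from one tail of the law to the other. If both tails have probability $q$, this manipulation is revealed by counting the particles in them, with information of order $1/q$, and by the volatility of those particles, with information of order $q/\Delta_n$. The least favourable choice $q=\Delta_n^{1/2}$ suggests the rate $N^{1/2}\Delta_n^{-1/4}$. Theorem \ref{examples} confirms it.

The main difficulty is that the error in the empirical measure is much larger than the accuracy we aim for. For the upper bound we need data-dependent weights that nearly annihilate this error. For the lower bound we need a perturbation of the drift and the initial law which nearly cancels a change of $\lambda$, while the remaining change of volatility feeds back into the law.

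Several of our tools are borrowed. Weighting by a regularised inverse covariance operator is familiar from moment estimation \cite{CF}, and the role of the range of a score operator from \cite{vdV}. Tail-dependent rates occur in econometric models identified at infinity \cite{KT}, where they are slower than the parametric rate. We also use averaged stochastic approximation \cite{PJ}, extrapolation of conditional moments \cite{St}, and Gobet's Malliavin representation of the score \cite{Go}. We are not aware of an earlier efficiency bound for the model \eqref{model}--\eqref{span}, or of earlier intermediate rates for its parameters.

Section \ref{s2} lists the assumptions. Section \ref{s3} defines the information and the estimator. The efficiency theorems and the resulting rates are stated in Section \ref{s4} and proved in Section \ref{s5}.

\subsubsection*{Notation}
We abbreviate $\Delta=\Delta_n$ and write $(X,W)$ for a generic particle. Positive constants $c,C$ do not depend on $n$ or $N$, and $\asymp$ means that a ratio lies between two such constants. The space $C_b^\infty$ consists of the smooth functions that are bounded along with each derivative. We set $\|\phi\|_{(k)}=\max_{l\le k}\sup|\partial_x^l\phi|$, with the supremum over all arguments of $\phi$. For functions of $(t,x)$, let
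\[
\langle f,g\rangle_\star=\int_0^T\!\!\int fg\,(t,x)\,\mu_t(dx)\,dt,\qquad
\langle f,g\rangle_n=\Delta\sum_{j}\int fg\,(t_j,x)\,\mu_{t_j}(dx).
\]
The associated Hilbert spaces are $\mathbb H$ and $\mathbb H_n$. Sums over $j$ run from $0$ to $n-1$, and operators act on vectors componentwise.

\section{Assumptions}\label{s2}

We take basis functions that depend on the law through finitely many kernel integrals.

\begin{assumption}\label{A1}
There are $C_b^\infty$ functions $K:\R^2\to\R^{d'}$ and $F:\R\times\R^{d'}\to\R^d$ such that
\[
\big(a_k^2(x,\mu)\big)_{k\le d}=F\Big(x,\int K(x,y)\,\mu(dy)\Big).
\]
\end{assumption}

Let $\mathbb B$ be the set of functions $b(t,x)$ with $\|b\|_{(k)}<\infty$ for all $k$ and
\[
\|b\|_{\mathbb B}:=\|b\|_{(4)}+\sup_{s\ne t}\frac{\|b(t,\cdot)-b(s,\cdot)\|_{(1)}}{|t-s|^{1/2}}<\infty .
\]

\begin{assumption}\label{A2}
The parameter $\theta=(\lambda,b,\mu_0)$ belongs to the set $\Theta$ of triples for which $\inf_{x,\mu}a^2(x,\mu)>0$, $b\in\mathbb B$, and $\mu_0$ is a probability measure on $\R$.
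\end{assumption}

The coefficients are then bounded and Lipschitz, with the bounded Lipschitz distance on measures, so \eqref{model} is well posed by the usual fixed point argument \cite{Szn}. We write $\P_\theta$ for the law of the data. Neighbourhoods in $\Theta$ refer to
\[
\rho(\theta',\theta)=|\lambda'-\lambda|+\|b'-b\|_{\mathbb B}+\|\log(d\mu_0'/d\mu_0)\|_\infty .
\]
For the true parameter $\theta$, which is fixed throughout, put
\begin{equation}\label{objects}
\begin{gathered}
m(t,x)=\int K(x,y)\,\mu_t(dy),\qquad A(t,x)=F(x,m(t,x)),\qquad a^2(t,x)=\lambda^\top A(t,x),\\
\kappa(t,x,y)=\lambda^\top\partial_zF(x,m(t,x))\,\big(K(x,y)-m(t,x)\big),
\end{gathered}
\end{equation}
where $\partial_zF$ is the Jacobian in the second argument. Thus $\kappa$ is the centred linear functional derivative of $a^2$ at $\mu_t$. The last assumption makes $\lambda$ identifiable.

\begin{assumption}\label{A3}
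The matrix $\Lambda=\langle A,A^\top\rangle_\star$ is invertible.
\end{assumption}

All limits are taken along a sequence $n=n_N$ with
\begin{equation}\label{regime}
N\Delta_n\to\infty,\qquad N\Delta_n^2\to0 .
\end{equation}

\begin{remark}\rm (Comparison with \cite{HP})
Unlike \cite{HP}, we require bounded smooth coefficients, but we need no density or moments for $\mu_0$. A drift $b(x,\mu_t)$ is covered whenever it belongs to $\mathbb B$ as a function of $(t,x)$. Our lower bounds use time-dependent perturbations of the drift. If $t\mapsto\int\phi\,d\mu_t$ has a nowhere vanishing derivative for some $\phi\in C_b^\infty$, the same holds after these perturbations. Time can then be read off from the law, so the perturbed drifts are again functions of $(x,\mu_t)$. \qed
\end{remark}

\section{Estimating the coefficients of the volatility}\label{s3}

For a square integrable functional $h$ of $(X_0,W)$ and for $f\in\mathbb H$, define
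\[
Dh(t,x)=\E[h\,\kappa(t,x,X_t)],\qquad
D^*f=\int_0^T\!\!\int f(t,x)\,\kappa(t,x,X_t)\,\mu_t(dx)\,dt .
\]
These operators are bounded and mutually adjoint, and $\mathcal C=DD^*$. We call
\[
I_n=\langle A,Q^{-1}A^\top\rangle_\star,\qquad Q=DD^*+2\Delta_na^4,
\]
the information matrix. By Assumption \ref{A3} its eigenvalues lie in $[c,C/\Delta_n]$. For $v\in\R^d$,
\begin{equation}\label{var}
v^\top I_nv=\min_h\Big\{\E h^2+\frac1{2\Delta_n}\Big\|\frac{v^\top A-Dh}{a^2}\Big\|_\star^2\Big\}
=\max_{f\neq0}\frac{\langle f,v^\top A\rangle_\star^2}{\langle f,Qf\rangle_\star},
\end{equation}
with extrema at $f=Q^{-1}v^\top A$ and $h=D^*f$. In the minimum, $\E h^2$ is the price of reweighting the paths. The second term is the price of the change in volatility which this reweighting fails to cancel.

The estimator depends on integers $M,r$ and a step size $\gamma>0$ such that
\begin{equation}\label{tuning}
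M/N\to0,\quad \gamma/\Delta_n\to0,\quad \gamma M\to\infty,\quad r\to\infty,\quad rN\Delta_n^2\to0 .
\end{equation}
One may take $M\sim N(N\Delta_n)^{-1/3}$, $\gamma=\Delta_n(N\Delta_n)^{-1/3}$ and $r\sim(N\Delta_n^2)^{-1/2}$. Squared increments have a bias which matters at our scale. We therefore set
\[
R^i_{j,k}=\frac{(X^i_{t_{j+k}}-X^i_{t_j})^2}{k\Delta_n},\qquad
Y^i_j=R^i_{j,1}+\frac{R^i_{j,1}-R^i_{j,r}}{r-1},
\]
omitting the last term when $j>n-r$. The construction has three steps.

\medskip\noindent\textit{Pilot estimates.}
Define $\widetilde m$ and $\widetilde A$ as in \eqref{objects}, using the empirical measure of the first $M$ particles. Let $\widetilde\lambda$ be the least squares coefficient in the regression of $R^i_{j,1}$ on $\widetilde A(t_j,X^i_{t_j})$, $i\le M$, $j<n$. In the notation of \cite{HP} this is $\widehat\Lambda^{-1}\widehat{\mathbf\Gamma}$. Inserting $\widetilde\lambda$ and $\widetilde m$ in \eqref{objects} gives $\widetilde a$ and $\widetilde\kappa$.

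\medskip\noindent\textit{Weights.}
We compute $\R^d$-valued functions $f_l(t_j,x)$ and $h_l(\mathbf y)$, $\mathbf y\in\R^n$, starting from $f_0=h_0=0$. For $l=1,\dots,M$, let $\mathbf x=(X^{M+l}_{t_j})_{j<n}$ and
\begin{equation}\label{rec}
\begin{aligned}
f_l(t_j,x)&=(1-\gamma)f_{l-1}(t_j,x)+\gamma\,\frac{\widetilde A(t_j,x)-h_{l-1}(\mathbf x)\,\widetilde\kappa(t_j,x,\mathbf x_j)}{2\Delta_n\widetilde a^4(t_j,x)},\\
h_l(\mathbf y)&=(1-\gamma)h_{l-1}(\mathbf y)+\gamma\Delta_n\sum_jf_{l-1}(t_j,\mathbf x_j)\,\widetilde\kappa(t_j,\mathbf x_j,\mathbf y_j).
\end{aligned}
\end{equation}
The weight is the average $\widehat f=M^{-1}\sum_{l=0}^{M-1}f_l$.

\medskip\noindent\textit{Weighted regression.}
Define $\widehat m$ and $\widehat A$ from the empirical measure of the remaining $N'=N-2M$ particles, and set
\[
\widehat I=\frac{\Delta_n}{N'}\sum_{i>2M}\sum_j(\widehat f\widehat A^\top)(t_j,X^i_{t_j}),\qquad
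\widehat\lambda=\widehat I^{-1}\,\frac{\Delta_n}{N'}\sum_{i>2M}\sum_j\widehat f(t_j,X^i_{t_j})\,Y^i_j .
\]
If a required inverse does not exist, or if $\inf\widetilde a^2\le0$, put $\widehat\lambda=0$. The probability of this event tends to zero.

\section{Main results}\label{s4}

Assumptions \ref{A1}--\ref{A3} and conditions \eqref{regime} and \eqref{tuning} are in force from now on. We call a sequence $\theta_N\in\Theta$ with first component $\lambda_N$ \emph{local} if $\rho(\theta_N,\theta)\to0$, the vectors $(NI_n)^{1/2}(\lambda_N-\lambda)$ are bounded, and $\P_{\theta_N}$ is contiguous to $\P_\theta$. Our first result is a feasible central limit theorem.

\begin{theorem}\label{upper}
Under $\P_\theta$,
\[
(NI_n)^{1/2}(\widehat\lambda-\lambda)=Z_N+o_\P(1),\qquad Z_N\xrightarrow{\cL}\cN_d(0,\Id),\qquad
I_n^{-1/2}\,\widehat I\,I_n^{-1/2}\xrightarrow{\P}\Id,
\]
where $Z_N$ is the normalised sum of i.i.d.\ vectors defined in \eqref{ZN}. The estimator is regular: along every local sequence, $(NI_n)^{1/2}(\widehat\lambda-\lambda_N)\xrightarrow{\cL}\cN_d(0,\Id)$ under $\P_{\theta_N}$.
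\end{theorem}

The next theorem shows that $Z_N$ is also the central sequence of a submodel.

\begin{theorem}\label{lan}
For $u\in\R^d$ and $N$ large there are parameters $\theta_{N,u}\in\Theta$, with first component $\lambda+(NI_n)^{-1/2}u$ and with $\theta_{N,0}=\theta$, that have the following property. For every bounded sequence $(u_N)$, the sequence $\theta_{N,u_N}$ is local and, under $\P_\theta$,
\[
\log\frac{d\P_{\theta_{N,u_N}}}{d\P_\theta}=u_N^\top Z_N-\frac12|u_N|^2+o_\P(1).
\]
\end{theorem}

For $e\in\R^d\setminus\{0\}$, let $\sigma_n^2(e)=e^\top I_n^{-1}e$ and $\widehat\sigma^2(e)=e^\top\widehat I^{-1}e$.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] Under $\P_\theta$ we have $\sqrt N\,e^\top(\widehat\lambda-\lambda)/\widehat\sigma(e)\xrightarrow{\cL}\cN(0,1)$.
\item[(ii)] For all estimators $T_N$, all $\eta>0$ and every continuous nondecreasing loss $w\ge0$,
\[
\liminf_{N\to\infty}\ \sup_{\rho(\theta',\theta)\le\eta}\E_{\theta'}\,w\Big(\frac{\sqrt N\,|T_N-e^\top\lambda'|}{\sigma_n(e)}\Big)\ge\E\,w(|\cN(0,1)|).
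\]
\item[(iii)] If $\sqrt N(T_N-e^\top\lambda_N)/\sigma_n(e)$ has the same limit law along all local sequences, then this law is the convolution of $\cN(0,1)$ with a probability measure.
\end{itemize}
\end{corollary}

Part (i) follows from Theorem \ref{upper}. For (ii) and (iii), take $u_N=sI_n^{-1/2}e/\sigma_n(e)$, $s\in\R$, in Theorem \ref{lan}. This is a LAN family with unit information in which $e^\top\lambda$ moves by $s\sigma_n(e)/\sqrt N$. The claims are then the local asymptotic minimax and convolution theorems \cite[Chapter 3.11]{VW}. Hence $\widehat\lambda$ is efficient in the sense of H\'ajek and Le Cam.

\begin{remark}\rm (Local alternatives)
To test the span of $a_1^2,\dots,a_{d-1}^2$ against a departure in the direction $a_d^2$, reject when $\sqrt N\widehat\lambda_d/\widehat\sigma(e_d)$ exceeds the normal quantile $z_{1-\alpha}$, where $e_d$ is the last unit vector. This test has asymptotic level $\alpha$. Along local sequences with $\lambda_{N,d}=s\sigma_n(e_d)/\sqrt N$, $s>0$, its power tends to $\P(\cN(s,1)>z_{1-\alpha})$. By Theorem \ref{lan} and the Neyman--Pearson lemma, no test of asymptotic level $\alpha$ does better along the least favourable sequence. The detection scale in a given direction is therefore $\sigma_n(e_d)/\sqrt N=O(N^{-1/2})$. The scale considered for the omnibus test of \cite{HP} is $N^{-1/4}$. \qed
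\end{remark}

\begin{remark}\rm (The asymptotic regime)
The condition $N\Delta_n^2\to0$ is the one imposed in \cite{HP}, and it controls the discretisation bias. The condition $N\Delta_n\to\infty$ makes second order errors in the law, of size $1/N$, negligible against the resolution $\sqrt{\Delta_n/N}$ of the volatility. We make no claim outside \eqref{regime}. \qed
\end{remark}

\subsection{The optimal rates}

The optimal rate for $e^\top\lambda$ is $\sqrt N/\sigma_n(e)$. Its type is determined by the subspaces
\[
E_0=\{v\in\R^d:\ v^\top A\in\operatorname{Ran}D\}\ \subset\ E_1=\{v\in\R^d:\ v^\top A\in\overline{\operatorname{Ran}D}\},
\]
where the closure is taken in $\mathbb H$.

\begin{proposition}\label{tri}
If $e\not\perp E_0$, then $\sigma_n(e)\asymp1$. If $e\perp E_1$, then $\sigma_n(e)\asymp\Delta_n^{1/2}$. In all other cases $\sigma_n(e)\to0$ and $\sigma_n(e)/\Delta_n^{1/2}\to\infty$.
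\end{proposition}

Two basic models fall into the third case. Let $\varphi$ be a smooth probability density supported in $[-1,1]$ and let $\Phi$ be its distribution function. Then $\Phi*\mu(x)=\int\Phi(x-y)\mu(dy)$ is a smoothed rank of $x$, and $\varphi*\mu(x)$ is a local population density.

\begin{theorem}\label{examples}
Let $b\in\mathbb B$, and let $\mu_0$ have a positive density $p$ such that $\log p$ is Lipschitz.
\begin{itemize}
\item[(i)] If $a^2=\lambda_1+\lambda_2\,\Phi*\mu$ with $\lambda_1>0$, $\lambda_1+\lambda_2>0$ and $\lambda_2\ne0$, then
\[
\sigma_n(e)\asymp\Delta_n^{1/4}\qquad\text{for every }e\neq0 .
\]
\item[(ii)] Let $a^2=\lambda_1+\lambda_2\,\varphi*\mu$ with $\lambda_1,\lambda_2>0$, and set
\[
\pi_n=\int\frac{\Delta_n\,p}{\Delta_n+p^2}\,dx,\qquad L_n=\int\frac{p^2}{\Delta_n+p^2}\,dx .
\]
Then $\sigma_n^2(e_1)\asymp\Delta_n/\pi_n$ and $\sigma_n^2(e_2)\asymp\pi_n+\Delta_nL_n^2/\pi_n$.
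\end{itemize}
\end{theorem}

For $p\asymp e^{-|x|}$ we have $\pi_n\asymp\Delta_n^{1/2}$ and $L_n\asymp\log n$. For $p\asymp(1+|x|)^{-\nu}$ with $\nu>1$, we have $\pi_n\asymp\Delta_n^{(\nu-1)/(2\nu)}$ and $L_n\asymp\Delta_n^{-1/(2\nu)}$. The optimal rates are thus as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ll|ll}
\text{model}&\text{initial density}&\lambda_1&\lambda_2\\ \hline
\text{rank}&\text{log-Lipschitz}&N^{1/2}n^{1/4}&N^{1/2}n^{1/4}\\
\text{local density}&p\asymp e^{-|x|}&N^{1/2}n^{1/4}&N^{1/2}n^{1/4}/\log n\\
\text{local density}&p\asymp(1+|x|)^{-\nu}&N^{1/2}n^{1/4+1/(4\nu)}&N^{1/2}n^{1/4-1/(4\nu)}
\end{array}
\]
Every power of $n$ strictly between $0$ and $1/2$ occurs in this table. The estimator $\widehat\lambda$ attains all these rates with the same tuning.

\section{Proofs}\label{s5}

With its flow of laws frozen, $X$ is a diffusion with generator $\cL_t=b\,\partial_x+\frac12a^2\partial_{xx}$ and transition operators $P_{s,t}$. Since $\partial_tm(t,x)=\E[\cL_tK(x,\cdot)(X_t)]$, the functions $m,A,a,\kappa$ and their space derivatives are bounded and Lipschitz in time. We write $\E_j=\E[\,\cdot\,|\cF_{t_j}]$, $\Delta_jW=W_{t_{j+1}}-W_{t_j}$, and $f_j=f(t_j,X_{t_j})$ for a function $f$ of $(t,x)$. For $t\in[t_j,t_{j+1})$ we put $\underline t=t_j$.

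\begin{lemma}\label{std}
The following statements hold. The constants in (i), for $k\le4$, and in (iii) are uniform over a neighbourhood of $\theta$.
\begin{itemize}
\item[(i)] For $\phi\in C_b^\infty$, we have $(\partial_s+\cL_s)P_{s,t}\phi=0$ and $\|P_{s,t}\phi\|_{(k)}\le C_k\|\phi\|_{(k)}$. Moreover, $\E[|X_t-X_s|^q|\cF_s]\le C_q(t-s)^{q/2}$.
\item[(ii)] The transition density is bounded above and below by functions of the form $C(t-s)^{-1/2}\exp(-c(x-y)^2/(t-s))$. In particular, $\mu_t$ has full support for $t>0$.
\item[(iii)] The biases $B_j=\operatorname{ess\,sup}|\E_jY_j-a_j^2|$ satisfy $B_j\le C\Delta$ and $\Delta\sum_jB_j^2\le Cr\Delta^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are classical \cite{Ku,Ar}. For (iii), start $X$ at $(t,x)$. By It\^o's formula,
\[
\partial_s\E(X_s-x)^2=\E\,a^2(s,X_s)+2\,\E[(X_s-x)b(s,X_s)].
\]
The function $(\partial_t+\cL_t)a^2$ is Lipschitz in space and $\frac12$-H\"older in time. Applying It\^o's formula to the first term and expanding $b(s,\cdot)$ around $x$ in the second, we find that the right side equals
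\[
a^2(t,x)+(s-t)\big\{(\partial_t+\cL_t)a^2+2b^2+2a^2\partial_xb\big\}(t,x)+O((s-t)^{3/2}).
\]
Hence $\E_jR_{j,k}=a_j^2+k\Delta\,g_j+O((k\Delta)^{3/2})$, with $g$ bounded and independent of $k$. The term $g_j$ cancels in $Y_j$, so $B_j\le C\sqrt r\Delta^{3/2}$ for $j\le n-r$. The other $r-1$ indices have $B_j\le C\Delta$. Finally, $r\Delta\to0$ by \eqref{regime} and \eqref{tuning}.
\end{proof}

The next lemma will turn several borderline estimates into negligible ones. We call a sequence of functions $u_n(t,x)$ \emph{tame} if they are absolutely continuous in $t$ and
\[
\|u_n\|_{(2)}+\int_0^T\|\partial_tu_n(t,\cdot)\|^2_{(1)}\,dt\le C .
\]

\begin{lemma}\label{comp}
\begin{itemize}
\item[(i)] Suppose $\|u_n\|_{(2)}\le C$ and $\|u_n\|_\star\to0$. Then $\int_0^T\E[(u_n^2+(\partial_xu_n)^2)(t,V^n_t)]\,dt\to0$ for all measurable processes $V^n$ such that the family $(V_t^n)_{n,t}$ is tight.
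\item[(ii)] If $(u_n)$ is tame and $\min(\|u_n\|_\star,\|u_n\|_n)\to0$, then $\|u_n\|_\star-\|u_n\|_n=o(\sqrt\Delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every subsequence has a further subsequence along which $\int u_n^2(t,x)\mu_t(dx)\to0$ for almost every $t$. For such $t>0$, the Arzel\`a--Ascoli theorem and the full support of $\mu_t$ show that $u_n(t,\cdot)$ and $\partial_xu_n(t,\cdot)$ tend to zero locally uniformly. Tightness and dominated convergence give the claim.

(ii) Changing first the space variable and then the time variable, we get
\[
(\|u_n\|_\star-\|u_n\|_n)^2\le\int_0^T\E|u_n(t,X_t)-u_n(\underline t,X_{\underline t})|^2dt
\le C\Delta\int_0^T\E|\partial_xu_n(t,X_{\underline t})|^2dt+C\Delta^2 .
\]
The right side is $O(\Delta)$, so $\|u_n\|_\star\to0$. By (i) it is then $o(\Delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

As a map into $\mathbb H_n$, the operator $D$ has the adjoint
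\[
D_n^*f=\Delta\sum_j\int f(t_j,x)\,\kappa(t_j,x,X_{t_j})\,\mu_{t_j}(dx).
\]
Define $\|f\|_Q^2=\E(D_n^*f)^2+2\Delta\|a^2f\|_n^2$, so that $\|f\|_n\le C\Delta^{-1/2}\|f\|_Q$. Put
\[
f^*=(DD_n^*+2\Delta a^4)^{-1}A,\qquad J_n=\langle f^*,A^\top\rangle_n .
\]
We use the version of $f^*$ for which $2\Delta a^4f^*=A-DD_n^*f^*$ at every point $(t_j,x)$. Note that $\langle f,A\rangle_n=\langle f,f^*\rangle_Q$.

\begin{lemma}\label{JI}
We have $I_n^{-1/2}J_nI_n^{-1/2}\to\Id$.
\end{lemma}

\begin{proof}
The minimum in \eqref{var}, with $\|\cdot\|_n$ in place of $\|\cdot\|_\star$, equals $v^\top J_nv$. Since $\langle A,A^\top\rangle_n\to\Lambda$, the eigenvalues of $J_n$ are bounded below for large $n$. Take any $v_n$ such that the smaller of $v_n^\top I_nv_n$ and $v_n^\top J_nv_n$ equals one, and let $h$ be the corresponding minimiser. Then $|v_n|\le C$ and $\E h^2\le1$. Write $h=\E[h|X_0]+\int_0^T\zeta_t\,dW_t$. By It\^o's formula,
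\[
\partial_t\E[hK(x,X_t)]=\E[h\,\cL_tK(x,\cdot)(X_t)]+\E[\zeta_t\,a(t,X_t)\,\partial_yK(x,X_t)],
\]
and likewise with $\partial_xK$ in place of $K$. Hence $(v_n^\top A-Dh)/a^2$ is tame. Using the same $h$ in the other minimum and applying Lemma \ref{comp}(ii), we see that the larger quadratic form is at most $1+o(1)$.
\end{proof}

For deterministic $f\in\mathbb H_n$, introduce
\[
\ell(f)=\Delta\sum_jf_j(Y_j-a_j^2)-D_n^*f,\qquad
\Psi(f)=\frac\Delta{N'}\sum_{i>2M}\sum_jf(t_j,X^i_{t_j})\big(Y^i_j-\lambda^\top\widehat A(t_j,X^i_{t_j})\big).
\]
We regard $\ell(f)$ as a fixed function of one observed path, and write $\ell^i(f)$ for its value at particle $i$.

\begin{lemma}\label{lin}
Uniformly over $\|f\|_Q=1$,
\[
\sqrt N\,\E\Big|\Psi(f)-\frac1{N'}\sum_{i>2M}\ell^i(f)\Big|\to0,\qquad \sqrt N\,\E\ell(f)\to0,\qquad \E\ell(f)^2\to1 .
\]
\end{lemma}

\begin{proof}
Consider an arbitrary sequence of such $f$ and let $h=D_n^*f$. Taylor's formula gives
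\[
\lambda^\top\widehat A(t,x)-a^2(t,x)=\frac1{N'}\sum_{l>2M}\kappa(t,x,X^l_t)+O(|\widehat m-m|^2(t,x)).
\]
At $x=X^i_t$, the remainder has conditional mean $O(1/N)$ given $X^i$. The linear term produces the $V$-statistic with kernel $\Delta\sum_jf(t_j,X^i_{t_j})\kappa(t_j,X^i_{t_j},X^l_{t_j})$. For $i\ne l$, this kernel has conditional mean zero given $X^i$ and conditional mean $h(X^l)$ given $X^l$. The degenerate part and the diagonal of the statistic both have $L^2$ norm at most $C\|f\|_n/N$. The first expression in the lemma is therefore at most $C\|f\|_n/\sqrt N\le C(N\Delta)^{-1/2}$.

Since $\E h=0$, Lemma \ref{std}(iii) gives $\sqrt N|\E\ell(f)|\le C(rN\Delta^2)^{1/2}\to0$.

For the variance, let $\zeta_j=a_j^2((\Delta_jW)^2/\Delta-1)$. The variable $R_{j,1}-a_j^2-\zeta_j$ is $\cF_{t_{j+1}}$-measurable with conditional second moment $O(\Delta)$. The variable $Y_j-R_{j,1}$ is $\cF_{t_{j+r}}$-measurable with conditional second moment $O(r^{-2})$. Centring both conditionally and using Lemma \ref{std}(iii), we obtain
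\[
\E\Big(\Delta\sum_jf_j(Y_j-a_j^2-\zeta_j)\Big)^2\le C(\Delta+r^{-1}+r\Delta^2)\,\Delta\|f\|_n^2\to0 .
\]
As $\E(\Delta\sum_jf_j\zeta_j)^2=2\Delta\|a^2f\|^2_n$, it remains to prove that $\Delta\sum_j\E[f_j\zeta_jh]\to0$.

By the Markov property, $\E_{j+1}h$ is the sum of an $\cF_{t_j}$-measurable variable and $w^{j}(X_{t_{j+1}})$ for a function $w^j$. Lemma \ref{std}(i) gives $\|w^j\|_{(3)}\le C\|f\|_n\le C\Delta^{-1/2}$. Taylor expansion around $X_{t_j}$ then yields
\begin{align*}
\E_j(\E_{j+1}h-\E_jh)^2&\ge c\Delta\,|\partial_xw^j(X_{t_j})|^2-C\Delta,\\
|\E_j[\zeta_jh]|&\le C\Delta\,\big(1+|\partial_xw^j|+|\partial_{xx}w^j|\big)(X_{t_j}).
\end{align*}
The second line uses $\E_j\zeta_j=\E_j[\zeta_j\Delta_jW]=0$. Let $u_n(t,\cdot)=\sqrt\Delta\,\partial_xw^j$ for $t\in[t_j,t_{j+1})$, so that $\|u_n\|_{(2)}\le C$. Summing the first line and using $\E h^2\le1$ gives $\|u_n\|_n\le C\sqrt\Delta$, and hence $\|u_n\|_\star\to0$. Lemma \ref{comp}(i) now shows that $\|\partial_xu_n\|_n\to0$. By the second line,
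\[
\Big|\Delta\sum_j\E[f_j\zeta_jh]\Big|\le C\sqrt\Delta\,\|f\|_n\big(\sqrt\Delta+\|u_n\|_n+\|\partial_xu_n\|_n\big)\to0 .\qedhere
\]
\end{proof}

The central sequence is
\begin{equation}\label{ZN}
Z_N=N^{-1/2}\sum_{i=1}^N\ell_n^i,\qquad \ell_n=\ell(I_n^{-1/2}f^*).
\end{equation}
Below, primes on $\lambda,\mu,m,a,\cL,P,\E$ refer to a second parameter $\theta'$. Let $\mathsf p,\mathsf p'$ be the densities of one observed path with respect to a common dominating measure, and let $H^2=\int(\sqrt{\mathsf p'}-\sqrt{\mathsf p})^2$. Every function $V$ of that path satisfies
\begin{equation}\label{hell}
|\E'V-\E V|\le H(2\E V^2+2\E'V^2)^{1/2},\qquad \E'|V|\le2\E|V|+2H^2\sup|V| .
\end{equation}

\begin{lemma}\label{shift}
Let $\theta'=\theta_N$ satisfy $\rho(\theta',\theta)\to0$ and $NH^2\le C$, and suppose that $u_N=(NI_n)^{1/2}(\lambda'-\lambda)$ is bounded. Then
\[
\E'|\ell_n|^4\le C/\Delta,\qquad \E'[\ell_n\ell_n^\top]\to\Id,\qquad \sqrt N\,\E'\ell_n=u_N+o(1).
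\]
Consequently $Z_N-u_N\xrightarrow{\cL}\cN_d(0,\Id)$ under $\P_{\theta'}$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and put $f=e^\top I_n^{-1/2}f^*$, $h=D_n^*f$ and $\Upsilon=h^2+\Delta^2\sum_jf_j^2$. Lemma \ref{JI} gives $\|f\|_Q\to1$, so $\E\Upsilon\le C$. We have $|h|\le C\|f\|_n$, and the equation for $f^*$ gives $|f|\le C/\Delta$. Thus $\Upsilon\le C/\Delta$. By \eqref{hell}, $\E'\Upsilon\le C$, and so $\E'\Upsilon^2\le C/\Delta$.

At grid times $|m'-m|\le CH$. Hence $\delta=a'^2-a^2$ satisfies, uniformly in $j$ and $x$,
\begin{equation}\label{dgrid}
\delta(t_j,x)=(\lambda'-\lambda)^\top A(t_j,x)+\E'\kappa(t_j,x,X_{t_j})+O(N^{-1})=O(N^{-1/2}).
\end{equation}
In particular $|\E_j'Y_j-a_j^2|\le C\sqrt\Delta$, so these conditional means contribute at most $C\sqrt\Upsilon$ to $|\ell(f)|$. The conditionally centred terms $R_{j,1}$ give a martingale, whose fourth moment is at most $C\E'\Upsilon^2$ by Rosenthal's inequality. The centred terms $R_{j,r}$ give $r$ such martingales, one for each residue class of $j$ modulo $r$, and they carry the factor $1/(r-1)$. This proves the bound on the fourth moment. The bound applies also to $\theta'=\theta$. By \eqref{hell}, $|\E'\ell(f)^2-\E\ell(f)^2|\le C(N\Delta)^{-1/2}$, and Lemma \ref{lin} gives the second claim.

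Let $V=\Delta\sum_jf_j\delta_j$. Lemma \ref{std}(iii) under $\theta'$ shows that
\[
\E'\ell(f)=\E'V-\E'h+O(\sqrt r\Delta).
\]
Since $V^2\le C\Upsilon/(N\Delta)$, we deduce from \eqref{hell} and \eqref{dgrid} that
\[
\E'V=\langle f,\delta\rangle_n+O(N^{-1}\Delta^{-1/2})=\langle f,A^\top\rangle_n(\lambda'-\lambda)+\E'h+O(N^{-1}\Delta^{-1/2}).
\]
All the errors are $o(N^{-1/2})$, so Lemma \ref{JI} gives the third claim. Lyapunov's theorem applies because $N\Delta\to\infty$.
\end{proof}

\begin{lemma}\label{weights}
For every unit vector $e$ we have $\|e^\top I_n^{-1/2}(\widehat f-f^*)\|_Q\xrightarrow{\P}0$.
\end{lemma}

\begin{proof}
The Gram matrix of the pilot regression converges in probability to $\Lambda$. Its residual at $\lambda$ is
\[
(R_{j,1}-\E_jR_{j,1})+O(\Delta)+\lambda^\top(A-\widetilde A)(t_j,X_{t_j}).
\]
The first terms are orthogonal across $(i,j)$, also after multiplication by the adapted regressors. Therefore $\widetilde\lambda-\lambda=O_\P(M^{-1/2}+\Delta)$. Put $\varepsilon(t,x)=|\widetilde\lambda-\lambda|+|\widetilde m-m|(t,x)$. Since $M\Delta\to\infty$, we have $\|\varepsilon\|_n=o_\P(\sqrt\Delta)$. Moreover $\sup\varepsilon=o_\P(1)$, because the functionals $X\mapsto K(x,X_t)$ are uniformly bounded and Lipschitz, and empirical measures on $C[0,T]$ converge in the bounded Lipschitz distance. Define $\widetilde D$, with values in $\mathbb H_n$, by replacing $\kappa$ with $\widetilde\kappa$. Then
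\begin{equation}\label{pilot}
\|\widetilde A-A\|_n+\|\widetilde D-D\|_{\rm op}\le C\|\varepsilon\|_n=o_\P(\sqrt\Delta),\qquad \sup|\widetilde a^2-a^2|=o_\P(1).
\end{equation}

Condition on the first $M$ particles, on the event that $\sup\varepsilon$ is small. Consider pairs $z=(f,h)$, with $f\in\mathbb H_n$ and $h$ a square integrable function of the observed path, and set
\[
|z|^2=2\Delta\|\widetilde a^2f\|_n^2+\E h^2,\qquad
\cS z=\Big(\frac{\widetilde Dh}{2\Delta\widetilde a^4},\,-\widetilde D^*f\Big).
\]
The operator $\cS$ is skew-adjoint. Hence $\Id+\cS$ is invertible and
\begin{equation}\label{skew}
|(\Id+\cS)z|^2=|z|^2+|\cS z|^2\ge2\Delta\|\widetilde a^2f\|_n^2+\E(\widetilde D^*f)^2 .
\end{equation}
Let $v=I_n^{-1/2}e$, $z_l=(v^\top f_l,v^\top h_l)$ and $y=(v^\top\widetilde A/(2\Delta\widetilde a^4),0)$. The recursion \eqref{rec} reads
\[
z_l=z_{l-1}-\gamma\big((\Id+\cS)z_{l-1}-y+\xi_l\big).
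\]
Each step uses a new particle, so the $\xi_l$ are martingale differences. Since $\widetilde\kappa$ is bounded, both $|\cS z_{l-1}|^2$ and the conditional mean of $|\xi_l|^2$ are at most $C|z_{l-1}|^2/\Delta$. With $\widetilde z=(\Id+\cS)^{-1}y$ it follows that
\[
\E|z_l-\widetilde z|^2\le\Big((1-\gamma)^2+\frac{C\gamma^2}\Delta\Big)\E|z_{l-1}-\widetilde z|^2+\frac{C\gamma^2}\Delta|\widetilde z|^2 .
\]
As $\gamma/\Delta\to0$, induction gives $\E|z_l-\widetilde z|^2\le|\widetilde z|^2$ for large $N$. Now sum the recursion. The average $\bar z$ of $z_0,\dots,z_{M-1}$ satisfies
\begin{equation}\label{avg}
\E|(\Id+\cS)\bar z-y|^2=\E\Big|\frac{z_M}{\gamma M}+\frac1M\sum_{l=1}^M\xi_l\Big|^2\le C\Big(\frac1{(\gamma M)^2}+\frac1{M\Delta}\Big)|\widetilde z|^2 .
\end{equation}
The pair $z^*=(v^\top f^*,D_n^*v^\top f^*)$ has bounded norm and solves the equation for $\widetilde z$ with the tildes removed from the coefficients. By \eqref{pilot}, $|(\Id+\cS)z^*-y|=o_\P(1)$. In view of \eqref{skew} this gives $|\widetilde z|=O_\P(1)$, and then \eqref{avg} gives $|(\Id+\cS)(\bar z-z^*)|=o_\P(1)$. Finally, by \eqref{pilot}, the right side of \eqref{skew} is at least $\frac12\|f\|_Q^2$ for all $f$ with probability tending to one.
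\end{proof}

We can now complete the proof. Conditioning on the first $2M$ particles and using Lemmas \ref{lin} and \ref{weights}, together with $M/N\to0$, we obtain
\[
\sqrt N\,\Psi(I_n^{-1/2}\widehat f)=\sqrt N\,\Psi(I_n^{-1/2}f^*)+o_\P(1)=Z_N+o_\P(1).
\]
For deterministic $f$, the average $\frac\Delta{N'}\sum_{i>2M}\sum_j(f\widehat A)(t_j,X^i_{t_j})$ differs from $\langle f,A\rangle_n=\langle f,f^*\rangle_Q$ by at most $C\|f\|_n/\sqrt N=o(\|f\|_Q)$ in $L^1$. Since $I_n^{-1/2}$ is bounded, Lemmas \ref{JI} and \ref{weights} yield $I_n^{-1/2}\widehat II_n^{-1/2}\xrightarrow{\P}\Id$. The expansion in the theorem follows from $\widehat I(\widehat\lambda-\lambda)=\Psi(\widehat f)$.

By contiguity the expansion persists along a local sequence. Such a sequence has $NH^2\le C$, since otherwise the product measures would be asymptotically singular along a subsequence. Lemma \ref{shift} therefore gives both limit laws. \qed

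\subsection{Proof of Theorem \ref{lan}}

Write $u=u_N$, $v=I_n^{-1/2}u$, $\epsilon=N^{-1/2}$ and $\eta=\epsilon/\sqrt\Delta$. Then $v$ is bounded and $\eta\to0$.

\medskip\noindent\textit{Step 1: the least favourable direction.}
A change $\delta$ of the squared volatility alters the law, which alters the volatility again. To first order this feedback is given by
\[
\cV\delta(t,x)=\frac12\int_0^t\!\!\int\delta(s,y)\,\partial_{yy}P_{s,t}\kappa(t,x,\cdot)(y)\,\mu_s(dy)\,ds .
\]
This is a Volterra operator on $\mathbb H$ with a bounded kernel. It is thus compact, and $\Id-\cV$ has a bounded inverse. For $f\in\mathbb H$ let
\[
g(t,y)=\int f(t,x)\kappa(t,x,y)\,\mu_t(dx),\qquad w(s,\cdot)=\int_s^TP_{s,t}g(t,\cdot)\,dt .
\]
Then $\cV^*f=\frac12\partial_{yy}w$ and
\[
D^*f=\int_0^Tg(t,X_t)\,dt=w(0,X_0)+\int_0^T(a\,\partial_yw)(t,X_t)\,dW_t .
\]
Since $\mu_t$ has full support for $t>0$, it follows that $D^*f=0$ implies $\cV^*f=0$.

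We claim that for each $\tau>0$ there is a constant $C_\tau$ with
\[
\|\cV^*f\|_\star\le\tau\|f\|_\star+C_\tau\|D^*f\|_{L^2}\qquad\text{for all }f\in\mathbb H .
\]
The argument is that of Ehrling's lemma. If the claim failed, there would be unit vectors $f^{(k)}$ with $D^*f^{(k)}\to0$ and $\|\cV^*f^{(k)}\|_\star\ge\tau$. By compactness a weak limit point would satisfy $D^*f=0$ and $\cV^*f\ne0$, which is impossible.

The claim shows that $\sqrt\Delta\|\cV^*f\|_\star=o(\langle f,Qf\rangle_\star^{1/2})$ uniformly in $f$. Hence
\[
Q_1=DD^*+2\Delta(\Id-\cV)\,a^4\,(\Id-\cV^*)
\]
satisfies $\langle f,Q_1f\rangle_\star=(1+o(1))\langle f,Qf\rangle_\star$ uniformly in $f$, and the same is true of the inverses. From now on let
\[
f=Q_1^{-1}v^\top A,\qquad h=D^*f,\qquad \dot\delta=2\Delta a^4(\Id-\cV^*)f,
\]
and let $g$ be associated with this $f$. Then $\|f\|_\star\le C\Delta^{-1/2}$ and
\begin{equation}\label{lf}
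(\Id-\cV)\dot\delta=v^\top A-Dh,\qquad \E h^2+\frac1{2\Delta}\|\dot\delta/a^2\|_\star^2=\langle f,Q_1f\rangle_\star=|u|^2+o(1).
\end{equation}

\medskip\noindent\textit{Step 2: the submodel.}
For every $k$ we have $\epsilon^2\int_0^T\|g(t,\cdot)\|_{(k)}^2dt\le C_k\eta^2$. In particular $\epsilon|h|\le C\eta$. Let $\bar\E$ denote expectation under the law of $X$ reweighted by $e^{-\epsilon h}/\E e^{-\epsilon h}$. This density is $1+O(\eta)$ uniformly. Put
\[
U(t,x)=\E\Big[\exp\Big(-\epsilon\int_t^Tg(s,X_s)\,ds\Big)\,\Big|\,X_t=x\Big].
\]
The Feynman--Kac equation $U(t,\cdot)=1-\epsilon\int_t^TP_{t,s}(gU)(s,\cdot)\,ds$ and Lemma \ref{std}(i) give $\|U-1\|_{(k)}\le C_k\eta$. Since $\partial_tU=-\cL_tU+\epsilon gU$, we also get $\int_0^T\|\partial_tU(t,\cdot)\|^2_{(2)}dt\le C\eta^2$. By Girsanov's theorem, the reweighted process has volatility $a(t,x)$, drift $b+\beta$ and initial law $(1+\varrho)\mu_0$, where
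\[
\beta=a^2\,\partial_x\log U,\qquad 1+\varrho=U(0,\cdot)/\E U(0,X_0).
\]
The bounds on $U$ show that $\beta\in\mathbb B$ and $\|\beta\|_{\mathbb B}+\sup|\varrho|\le C\eta$.

As $\E h=0$, the relative entropy of the reweighted law is $\frac12\epsilon^2\E h^2(1+O(\eta))$. By Girsanov's formula it also equals $\int(1+\varrho)\log(1+\varrho)\,d\mu_0+\frac12\bar\E\int_0^T(\beta/a)^2(t,X_t)\,dt$. Therefore
\begin{equation}\label{ent}
\int\varrho^2d\mu_0+\|\beta/a\|_\star^2=\epsilon^2\E h^2+o(\epsilon^2).
\end{equation}
We define
\[
\theta'=\theta_{N,u}=\big(\lambda+\epsilon v,\ b+\beta,\ (1+\varrho)\mu_0\big).
\]
This parameter lies in $\Theta$ for large $N$, and $\rho(\theta',\theta)\le C\eta$.

\medskip\noindent\textit{Step 3: the volatility under $\theta'$.}
Let $\delta(t,x)=a'^2(t,x)-a^2(t,x)$, where $a'$ is evaluated along the flow $\mu'_t$ of the McKean--Vlasov equation with parameter $\theta'$. It\^o's formula for $P'_{s,t}\phi(X_s)$ under the reweighted law gives
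\begin{equation}\label{weak}
\int\phi\,d\mu_t'=\bar\E\phi(X_t)+\frac12\int_0^t\bar\E\big[\delta(s,X_s)\,\partial_{yy}P'_{s,t}\phi(X_s)\big]\,ds .
\end{equation}
Here $\bar\E\phi(X_t)=\E\phi(X_t)-\epsilon\E[h\phi(X_t)]+O(\epsilon^2\|\phi\|_{(0)})$. Taking $\phi=K(x,\cdot)$ and using $|\delta|\le C\epsilon+C|m'-m|$, we get $\sup|\delta|\le C\epsilon$ from Gronwall's lemma. Inserting this in \eqref{weak} yields
\[
\Big|\int\phi\,d(\mu'_t-\mu_t)\Big|\le C\epsilon\|\phi\|_{(2)},\qquad \|m'-m\|_{(2)}+\|\delta\|_{(2)}\le C\epsilon .
\]
Furthermore,
\[
\partial_t(m'-m)(t,x)=\int\cL'_tK(x,\cdot)\,d(\mu'_t-\mu_t)+\int\big(\beta\,\partial_y+\tfrac12\delta\,\partial_{yy}\big)K(x,\cdot)\,d\mu_t .
\]
This function and its $x$-derivative are bounded by $C\epsilon+C\int|\beta(t,\cdot)|\,d\mu_t$. By \eqref{ent}, $\delta/\epsilon$ is therefore tame.

Duhamel's formula gives $\|(P'_{s,t}-P_{s,t})\phi\|_{(2)}\le C\eta\|\phi\|_{(4)}$. By Taylor's formula and \eqref{weak} with $\phi=\kappa(t,x,\cdot)$,
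\[
\delta=\epsilon v^\top A+\int\kappa(\cdot,\cdot,y)\,\mu_t'(dy)+O(\epsilon^2)
=\epsilon(v^\top A-Dh)+\cV\delta+O(\epsilon^2+\eta\|\delta\|_\star),
\]
uniformly in $(t,x)$. Comparing with \eqref{lf} and inverting $\Id-\cV$, we obtain $\|\delta-\epsilon\dot\delta\|_\star\le C(\epsilon^2+\eta\|\delta\|_\star)$. Since $\|\dot\delta\|_\star\le C\sqrt\Delta$ and $\eta\to0$, this implies $\|\delta-\epsilon\dot\delta\|_\star\le C\epsilon^2=o(\epsilon\sqrt\Delta)$. Lemma \ref{comp}(ii), applied to $\delta/(\epsilon a^2)$, together with \eqref{lf} and \eqref{ent} now gives
\begin{equation}\label{cost}
\int\varrho^2d\mu_0+\|\beta/a\|_\star^2+\frac1{2\Delta}\|\delta/a^2\|_n^2=\epsilon^2|u|^2+o(\epsilon^2).
\end{equation}

\medskip\noindent\textit{Step 4: the Hellinger distance.}
We show that
\begin{equation}\label{H}
NH^2\le\tfrac14|u|^2+o(1).
\end{equation}
Let $\alpha=a'-a=\delta/(a+a')$, so that $\alpha/\epsilon$ is tame and $\|\alpha/\epsilon\|_\star\to0$. For $\vartheta\in[0,1]$, let $X^\vartheta$ solve the ordinary SDE with initial law $(1+\vartheta\varrho)\mu_0$, drift $b+\vartheta\beta$ and volatility $\sigma=a+\vartheta\alpha$. The endpoints correspond to $\theta$ and $\theta'$. The estimates below hold along any sequence $\vartheta_N$, and hence uniformly in $\vartheta$.

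We first represent the derivative in $\vartheta$, following \cite{Go}. Consider one interval $[t_j,t_{j+1}]$, conditionally on $X^\vartheta_{t_j}=x$. Integrals without limits extend over this interval, and a subscript $t$ means evaluation at $(t,X^\vartheta_t)$. Let $\mathcal E_t=\partial X^\vartheta_t/\partial x$. The derivative of $X^\vartheta_{t_{j+1}}$ with respect to the volatility, in direction $\alpha$, is $\mathcal E_{t_{j+1}}G$, where
\[
G=\int\mathcal E_t^{-1}\alpha_t\,\big(dW_t-(\partial_x\sigma)_t\,dt\big).
\]
Its Malliavin derivative is $\mathsf D_tX^\vartheta_{t_{j+1}}=\mathcal E_{t_{j+1}}\mathcal E_t^{-1}\sigma_t$. By the duality formula \cite[Section 1.3]{Nu}, the corresponding derivative of $\E\phi(X^\vartheta_{t_{j+1}})$ is $\E[\phi(X^\vartheta_{t_{j+1}})\cW_j]$, with the centred weight
\[
\cW_j=\frac1\Delta\Big(G\int\frac{\mathcal E_t}{\sigma_t}\,dW_t-\int\frac{\mathcal E_t}{\sigma_t}\,\mathsf D_tG\,dt\Big).
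\]
Girsanov's theorem handles the drift. By the Markov property and the product rule, every $C_b^\infty$ function $\phi$ of the observed path thus satisfies $\partial_\vartheta\E\phi(X^\vartheta)=\E[\phi(X^\vartheta)\cW]$, where
\[
\cW=\frac{\varrho}{1+\vartheta\varrho}(X_0^\vartheta)+\int_0^T\frac{\beta_t}{\sigma_t}\,dW_t+\sum_j\cW_j .
\]
After convolution with a Gaussian density, the law of the observed path has Fisher information at most $\E\cW^2$ in $\vartheta$, by the Cauchy--Schwarz inequality. Integrate over $\vartheta$ and let the Gaussian variance tend to zero. Since the Hellinger distance is lower semicontinuous under weak convergence, we get
\begin{equation}\label{HW}
H^2\le\tfrac14\sup_\vartheta\E\cW^2 .
\end{equation}

Next we simplify $\cW_j$. Let $\alpha_j=\alpha(t_j,x)$, $\sigma_j=\sigma(t_j,x)$ and
\[
\chi_j=\int\|\partial_t\alpha(t,\cdot)\|_{(1)}dt+\epsilon\Delta+\sqrt\Delta\,(|\alpha|+|\partial_x\alpha|)(t_j,x).
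\]
In every conditional $L^q$ norm, $\alpha_t-\alpha_j$, $\sqrt\Delta\,\alpha_t$ and $\sqrt\Delta\,(\partial_x\alpha)_t$ are $O(\chi_j)$. In the same sense $\mathcal E_t^{\pm1}-1$ and $\sigma_t-\sigma_j$ are $O(\sqrt\Delta)$, and the Malliavin derivatives of $X_t^\vartheta$ and $\mathcal E_t^{-1}$ are $O(1)$ \cite[Section 2.2]{Nu}. The Burkholder--Davis--Gundy inequality therefore gives
\[
G=\alpha_j\Delta_jW+O(\sqrt\Delta\chi_j),\qquad \mathsf D_tG=\alpha_j+O(\chi_j),\qquad \int\frac{\mathcal E_t}{\sigma_t}dW_t=\frac{\Delta_jW}{\sigma_j}+O(\Delta),
\]
and so
\[
\cW_j=\cW_j^\circ+O(\chi_j),\qquad \cW_j^\circ=\frac{\alpha_j}{\sigma_j}\Big(\frac{(\Delta_jW)^2}\Delta-1\Big).
\]
The remainders are martingale differences. By tameness and Lemma \ref{comp}(i), applied to $\alpha/\epsilon$, their sum has second moment at most
\[
C\sum_j\E\chi_j^2\le C\epsilon^2\Delta+C\int_0^T\E\big[(\alpha^2+(\partial_x\alpha)^2)(t,X^\vartheta_{\underline t})\big]\,dt=o(\epsilon^2).
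\]

To compute the variances, let $X^\circ$ solve the SDE with coefficients $b,a$ and with the same initial value and Brownian motion as $X^\vartheta$. Its law has density $1+O(\eta)$ with respect to that of $X$. Gronwall's lemma and \eqref{ent} give $\sup_t\E|X_t^\vartheta-X_t^\circ|^2\le C\epsilon^2$. The functions $\beta/a$ and $\delta/a^2$ have Lipschitz constants $O(\eta)$ and $O(\epsilon)$, and $\alpha/\sigma=(1+O(\epsilon))\,\delta/(2a^2)$. Using $\epsilon^2=o(\epsilon\sqrt\Delta)$, we conclude that
\[
\E\int_0^T\frac{\beta_t^2}{\sigma_t^2}\,dt=\|\beta/a\|_\star^2+o(\epsilon^2),\qquad
\sum_j\E(\cW^\circ_j)^2=2\sum_j\E\frac{\alpha_j^2}{\sigma_j^2}=\frac{\|\delta/a^2\|_n^2}{2\Delta}+o(\epsilon^2).
\]
The first term of $\cW$ has second moment $(1+o(1))\int\varrho^2d\mu_0$ and is orthogonal to the others.

It remains to bound the covariance of $\sum_j\cW_j^\circ$ with the stochastic integral. We use the identity $(\Delta_jW)^2-\Delta=2\int(W_t-W_{t_j})\,dW_t$, It\^o's isometry, and a Taylor expansion of $(\beta/\sigma)(t,\cdot)$ around $X^\vartheta_{t_j}$. The covariance is then bounded in absolute value by
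\[
C\Big(\Delta\sum_j\E\alpha_j^2\Big)^{1/2}\Big(\int_0^T\E|\partial_x(\beta/\sigma)(t,X^\vartheta_{\underline t})|^2dt+\eta^2\Delta\Big)^{1/2}.
\]
The first factor is $O(\epsilon\sqrt\Delta)$. The second is $o(\eta)$ by Lemma \ref{comp}(i), because $\beta/(\eta\sigma)$ is bounded in $\|\cdot\|_{(2)}$ and has norm $O(\sqrt\Delta)$ in $\mathbb H$. The covariance is thus $o(\epsilon^2)$. Now \eqref{cost} and \eqref{HW} prove \eqref{H}.

\medskip\noindent\textit{Step 5: the likelihood expansion.}
Let $l=u^\top\ell_n$ and $\varsigma=\sqrt{\mathsf p'}-\sqrt{\mathsf p}$. Since $2\varsigma\sqrt{\mathsf p}=\mathsf p'-\mathsf p-\varsigma^2$,
\[
\int\big(\sqrt N\varsigma-\tfrac12l\sqrt{\mathsf p}\big)^2=NH^2-\frac{\sqrt N}2(\E'l-\E l)+\frac14\E l^2+\frac{\sqrt N}2\int l\varsigma^2 .
\]
By \eqref{H}, Lemma \ref{shift} applies. The first three terms add up to at most $(\frac14-\frac12+\frac14)|u|^2+o(1)=o(1)$. By H\"older's inequality the last term is at most
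\[
\sqrt NH^{3/2}(\E l^4+\E'l^4)^{1/4}\le C(N\Delta)^{-1/4}.
\]
Hence the left side tends to zero. In particular $NH^2=\frac14|u|^2+o(1)$.

Let $V_i$ be the value of $2(\sqrt{\mathsf p'/\mathsf p}-1)$ at particle $i$. Then $\E V_i=-H^2$ and $\E(\sqrt NV_i-l^i)^2\to0$. Together with $\sqrt N\E l\to0$ and $\E l^4=o(N)$, this gives
\[
\sum_iV_i=u^\top Z_N-\tfrac14|u|^2+o_\P(1),\qquad \sum_iV_i^2=|u|^2+o_\P(1),\qquad \max_i|V_i|=o_\P(1).
\]
Expanding the log-likelihood ratio $2\sum_i\log(1+V_i/2)$ proves the asserted formula. Contiguity follows from Le Cam's first lemma, so $\theta_{N,u_N}$ is local. \qed

\subsection{Proof of Proposition \ref{tri}}

We have $\sigma_n(e)=\max\{e^\top v:\ v^\top I_nv\le1\}$. This sequence is nonincreasing and lies between $c\sqrt\Delta$ and $C$.

If $v^\top A=Dh$, then $v^\top I_nv\le\E h^2$ by \eqref{var}. Thus $e\not\perp E_0$ implies $\sigma_n(e)\asymp1$. Conversely, suppose $\sigma_n(e)\ge c$. Let $v_n$ attain the maximum, and let $h_n$ be the associated minimiser in \eqref{var}. Both sequences are bounded, and $v_n^\top A-Dh_n\to0$ in $\mathbb H$. A weak limit point gives $v\in E_0$ with $e^\top v\ge c$.

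By \eqref{var} and the equivalence of norms on $\R^d/E_1$,
\[
\Delta\,v^\top I_nv\ge c\operatorname{dist}(v^\top A,\operatorname{Ran}D)^2\ge c\operatorname{dist}(v,E_1)^2 .
\]
Hence $e\perp E_1$ implies $\sigma_n(e)\le C\sqrt\Delta$. Finally, for $v\in E_1$ formula \eqref{var} shows that $\Delta\,v^\top I_nv\to0$. If $e^\top v\ne0$ for such a $v$, then $\sigma_n(e)/\sqrt\Delta\to\infty$. \qed

\subsection{Proof of Theorem \ref{examples}}

In both models $A=(1,A_2)^\top$ with $A_2$ nonconstant in $x$, so Assumptions \ref{A1}--\ref{A3} hold. We repeatedly use the following fact. If $\phi>0$ and $\log\phi$ is Lipschitz, then integrating $\phi$ against $\varphi(\pm(x-\cdot))$, or against the transition density, changes it by at most a constant factor. This follows from Lemma \ref{std}(ii), and the factor depends on $\phi$ only through the Lipschitz constant. In particular, the density $p_t$ of $\mu_t$ satisfies $p_t\asymp p$ uniformly in $t$.

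\medskip\noindent\textit{(i)}
Let $q=\sqrt\Delta$, and choose $x_\pm$ with $\P(X_0<x_-)=\P(X_0>x_+)=q$. Shifting $x_\pm$ by $s$ changes these probabilities by a factor of at most $e^{C|s|}$. Put $g_-=q^{-1}1_{\{X_0<x_-\}}$, $g_+=q^{-1}1_{\{X_0>x_+\}}$ and
\[
\varepsilon_+(t,x)=\E[g_+\Phi(x-X_t)],\qquad \varepsilon_-(t,x)=\E[g_-(1-\Phi(x-X_t))].
\]
Lemma \ref{std}(ii) gives $\varepsilon_+(t,x)\le C\exp(-c(x_+-x)_+^2)$. Thus $\|\varepsilon_+\|_\star^2\le Cq\sum_{k\ge0}e^{-ck^2+Ck}\le Cq$, and the same bound holds for $\varepsilon_-$. Since
\[
D(g_--g_+)=\lambda_2(1-\varepsilon_--\varepsilon_+),\qquad D(-g_+)=\lambda_2(A_2-\varepsilon_+),
\]
the minimum in \eqref{var} shows that both diagonal entries of $I_n$ are at most $C(1/q+q/\Delta)\le C/q$.

For the lower bound take $f=q^{-1}1_{\{x<x_-\}}$. Then $\langle f,1\rangle_\star\asymp1$ and $\langle f,A_2\rangle_\star\le Cq$. Moreover,
\[
0\le\int f(x)\Phi(x-y)\,\mu_t(dx)\le C1_{\{y<x_-+1\}},
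\]
so $\langle f,Qf\rangle_\star\le C(q+\Delta/q)\le Cq$. Let $v^\top I_nv\le1$, which implies $|v|\le C$. The maximum in \eqref{var} gives $|v_1|\le C\sqrt q$. The same argument in the upper tail, with $1-\Phi$ in place of $\Phi$, gives $|v_1+v_2|\le C\sqrt q$. Both eigenvalues of $I_n$ are therefore of order $1/q=\Delta^{-1/2}$.

\medskip\noindent\textit{(ii)}
Let $\psi=p^2/(\Delta+p^2)$. The logarithms of $\psi$ and $1-\psi$ are Lipschitz uniformly in $n$, and
\[
\Delta\psi=(1-\psi)p^2,\qquad L_n=\int\psi,\qquad \pi_n=\int(1-\psi)p=\Delta\int\psi/p .
\]
It suffices to prove that, uniformly in $v$,
\begin{equation}\label{form}
v^\top I_nv\asymp\frac{\pi_n}\Delta\,v_1^2+\frac1{\pi_n}\,(v_2+L_nv_1)^2 .
\end{equation}

For the upper bound it is enough to treat $v=(0,1)^\top$ and $v=(1,-L_n)^\top$. In the first case take $h=-(1-\psi(X_0))/(\lambda_2\pi_n)$. Then
\[
0\le(A_2-Dh)(t,x)=\pi_n^{-1}\E[(1-\psi(X_0))\varphi(x-X_t)]\le C\pi_n^{-1}((1-\psi)p)(x).
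\]
By \eqref{var}, $v^\top I_nv\le C\pi_n^{-2}\int(1-\psi)^2(p+p^3/\Delta)=C/\pi_n$.

In the second case let $\jmath=\frac12\partial_x(a^2\psi)-b\psi$, so that $|\jmath|\le C\psi$, and define $h$ by
\[
\lambda_2h=\frac\psi p(X_0)+\int_0^T\frac{\jmath}{a\,p_t}(t,X_t)\,dW_t .
\]
Then $\E h^2\le C\int\psi^2/p\le C\pi_n/\Delta$. Integration by parts gives $\partial_s\int\psi P_{s,t}\phi\,dx=\int\jmath\,\partial_xP_{s,t}\phi\,dx$. By It\^o's isometry,
\[
\lambda_2\E[h\phi(X_t)]=\int\psi P_{0,t}\phi\,dx+\int_0^t\!\!\int\jmath\,\partial_xP_{s,t}\phi\,dx\,ds=\int\psi\phi\,dx .
\]
Thus $Dh=\varphi*\psi-L_nA_2$, and $0\le v^\top A-Dh=\varphi*(1-\psi)\le C(1-\psi)$. Formula \eqref{var} yields $v^\top I_nv\le C\pi_n/\Delta$.

For the lower bound let $v^\top I_nv\le1$, so that $|v|\le C$. Take first $f=\psi/p_t$. Then $\langle f,1\rangle_\star=TL_n$ and $\langle f,A_2\rangle_\star=T+O(\pi_n)$. Since $|\int\psi(x)\varphi(x-y)\,dx-1|\le C(1-\psi(y))$, we also have
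\[
\langle f,Qf\rangle_\star\le C\int(1-\psi)^2p+C\Delta\int\psi^2/p\le C\pi_n .
\]
Take next $f=1-\psi$. Then $\langle f,1\rangle_\star\asymp\pi_n$, $\langle f,A_2\rangle_\star\le C\Delta L_n$ and
\[
\langle f,Qf\rangle_\star\le C\int(1-\psi)^2(p^3+\Delta p)=C\Delta\pi_n .
\]
With these two choices, the maximum in \eqref{var} gives
\begin{equation}\label{two}
|v_2+L_nv_1|\le C\sqrt{\pi_n},\qquad \pi_n|v_1|\le C\sqrt{\Delta\pi_n}+C\Delta L_n|v_2| .
\end{equation}
For every $R>0$, the Cauchy--Schwarz inequality shows that
\[
L_n\le2R+(\pi_n/\Delta)^{1/2}\,\P(|X_0|>R)^{1/2}.
\]
Since $\pi_n/\Delta\to\int1/p=\infty$, it follows that $\Delta L_n^2=o(\pi_n)$. Inserting $|v_2|\le L_n|v_1|+C\sqrt{\pi_n}$ into the second inequality of \eqref{two} then gives $|v_1|\le C\sqrt{\Delta/\pi_n}$ for large $n$. Together with the first inequality, this proves \eqref{form}. \qed

\end{document}
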